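\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A short proof of effective asymptotic regularity for compositions of nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Leu\c{s}tean and Nicolae on rates of
asymptotic regularity for two cyclic Halpern-type iterations in $(r,\delta)$-convex spaces. Both of
its conclusions, for both iterations, follow from one estimate on one real sequence. The proof also
shows that the first of their two rates serves for both conclusions, so that no rate of convergence
of the parameters is needed.

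\medskip
\noindent {\em MSC:} 47J25; 47H09; 53C23.

\medskip
\noindent {\em Keywords:} Rates of asymptotic regularity; Cyclic Halpern iteration; Nonexpansive
mappings; Geodesic bicombing.
\end{abstract}

\section{Introduction}

Let $T_1,\ldots,T_N$ be nonexpansive self-mappings of a convex subset $C$ of a normed space. Extend
the family periodically by $T_{n+N}=T_n$ and write $T_{n,N}=T_{n+N}\cdots T_{n+1}$. A point $u\in C$
and parameters $\lambda_n\in[0,1]$ determine the two iterations
\begin{align}
x_0&=u, & x_{n}&=\lambda_{n}u+(1-\lambda_{n})T_{n}x_{n-1}, \label{halpern}\\
x_0&=u, & x_{n}&=T_{n}\big(\lambda_{n}u+(1-\lambda_{n})x_{n-1}\big). \label{alternative}
\end{align}
For $N=1$, the first goes back to Halpern \cite{Hal67} and the second to Xu \cite{Xu10}. In Hilbert
spaces, the strong convergence of \eqref{halpern} was studied by Wittmann \cite{Wit92} for $N=1$ and
by Bauschke \cite{Bau96} for arbitrary $N$, under the conditions
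\begin{equation}\label{conditions}
\sum_{n=1}^\infty\lambda_n=\infty,\qquad \sum_{n=1}^\infty|\lambda_{n+N}-\lambda_n|<\infty,\qquad
\lim_{n\to\infty}\lambda_n=0.
\end{equation}
Their arguments pass through the following asymptotic regularity property.

\begin{theorem}[\cite{Wit92,Bau96}]\label{qualitative}
If \eqref{conditions} holds, then every bounded sequence generated by \eqref{halpern} in a Hilbert
space satisfies $\|x_n-x_{n+N}\|\to0$ and $\|x_n-T_{n,N}x_n\|\to0$.
\end{theorem}

Leu\c{s}tean and Nicolae \cite[Theorem 3.1]{LeuNic14} found explicit rates $\tilde\Phi$ and $\Phi$
for these two limits. Their theorem covers both iterations and holds in the geodesic spaces that they
call $(r,\delta)$-convex. Its proof has two stages. First, $\tilde\Phi$ is obtained by quoting a
quantitative form \cite{Leu07,KohLeu12,LeuNic16} of a lemma of Liu \cite{Liu95} and Xu \cite{Xu02} on
recursive inequalities with summable errors. Then $\Phi$ is assembled from $\tilde\Phi$ and a rate of
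convergence of $(\lambda_n)$.

As far as we know, this is still the method used for general parameters; see the recent paper of
Dumitru and Leu\c{s}tean \cite[Section 4]{DumLeu26}. The lemma of Sabach and Shtern
\cite{SabSht17} leads to short proofs of linear rates \cite{CheLeu23}, but only for particular
sequences $(\lambda_n)$. For a single mapping, results on \eqref{alternative} can be deduced from
those on \eqref{halpern} \cite{LeuNic17}.

In this paper we prove the theorem of Leu\c{s}tean and Nicolae in one stage, without quoting any
result. With $M$ the bound on the orbit that appears in their theorem, we consider
\[
E_n=d(x_n,x_{n+N})+2M\sum_{j>n}|\lambda_{j+N}-\lambda_j|.
\]
The added tail has two effects. It absorbs the summable errors, which leaves a homogeneous recursion
that is solved by multiplying its factors. When $\lambda_n\to0$, it also bounds the distance from
$x_{n+N}$ to $T_{n,N}x_n$. Hence a single estimate for $E_n$ gives both limits, with the common rate
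$\tilde\Phi$.

\section{$(r,\delta)$-convex spaces}

We recall the setting of \cite{LeuNic14}. Let $(X,d)$ be a metric space and $r\in(0,\infty]$. An
{\em $r$-geodesic bicombing} assigns to every ordered pair $x,y\in X$ with $d(x,y)\le r$ a path
$\sigma_{x,y}:[0,1]\to X$ from $x$ to $y$ such that
\[
d(\sigma_{x,y}(s),\sigma_{x,y}(t))=|s-t|\,d(x,y)\qquad\text{for all } s,t\in[0,1].
\]
The point $\sigma_{x,y}(t)$ is written $(1-t)x+ty$. A set $C\subseteq X$ is {\em $r$-convex} if it
contains each of these paths whose endpoints lie in $C$.

\begin{definition}[\cite{LeuNic14}]\label{def-convex}
Let $\delta\in[0,1]$. The space $X$, with its $r$-geodesic bicombing, is {\em $(r,\delta)$-convex} if
\[
d((1-t)x+ty,(1-t)x+tz)\le(t+\delta(1-t))\,d(y,z)
\]
whenever $t\in[0,1]$ and the mutual distances of $x,y,z$ are at most $r$.
\end{definition}

Normed spaces and Busemann spaces are $(\infty,0)$-convex. A CAT$(\kappa)$ space with $\kappa>0$ is
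$(r,1-\cos(r\sqrt\kappa))$-convex for $r\le\pi/(2\sqrt\kappa)$ \cite[Proposition 2.2]{LeuNic14}.

We need just one consequence of the definition. If the mutual distances of $u,y,z$ are at most $r$
and $s,t\in[0,1]$, then the triangle inequality through the point $su+(1-s)z$ gives
\begin{equation}\label{geometry}
d\big(su+(1-s)y,\,tu+(1-t)z\big)\le\big(1-(1-\delta)s\big)\,d(y,z)+|s-t|\,d(u,z).
\end{equation}

\section{Effective rates of asymptotic regularity}

From now on $X$ is $(r,\delta)$-convex with $r\in(0,\infty]$ and $\delta\in[0,1)$, the set
$C\subseteq X$ is $r$-convex, $u\in C$, the mappings $T_1,\ldots,T_N:C\to C$ are nonexpansive, and
$(\lambda_n)_{n\ge1}$ lies in $[0,1]$. The iterations \eqref{halpern} and \eqref{alternative} are
read in the notation of the previous section.

Let $(a_n)$ be a sequence of nonnegative reals and $\Z_+=\{1,2,\ldots\}$. A {\em rate of convergence}
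of $(a_n)$ to $0$ is a function $\alpha:(0,\infty)\to\Z_+$ with $a_n\le\eps$ for all $\eps>0$ and
$n\ge\alpha(\eps)$. A {\em Cauchy modulus} of $\sum a_n$ is a function $\gamma:(0,\infty)\to\Z_+$
with $\sum_{n>\gamma(\eps)}a_n\le\eps$ for all $\eps>0$. A {\em rate of divergence} of $\sum a_n$ is
a function $\theta:\Z_+\to\Z_+$ with $\sum_{n=1}^{\theta(m)}a_n\ge m$ for all $m$.

Conclusions (i) and (iii) below make up \cite[Theorem 3.1]{LeuNic14}. Conclusion (ii) is the
strengthening that comes with our proof.

\begin{theorem}\label{main}
Let $\theta$ be a rate of divergence of $\sum_{n\ge1}\lambda_n$, let $\gamma$ be a Cauchy modulus of
$\sum_{n\ge1}|\lambda_{n+N}-\lambda_n|$, and let $0<M\le r/2$. Suppose that $d(x_n,u)\le M$ for all
$n$, where either
\begin{enumerate}
\item[(a)] $(x_n)$ is the iteration \eqref{halpern} and $d(u,T_iu)\le M$ for $i=1,\ldots,N$, or
\item[(b)] $(x_n)$ is the iteration \eqref{alternative}.
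\end{enumerate}
Define
\[
\tilde\Phi(\eps)=\theta\left(\left\lceil\frac1{1-\delta}\right\rceil
\left(\gamma\left(\frac{\eps}{4M}\right)
+\max\left\{\left\lceil\ln\frac{4M}{\eps}\right\rceil,1\right\}\right)\right).
\]
Then the following hold.
\begin{enumerate}
\item[(i)] $d(x_n,x_{n+N})\to0$ with rate $\tilde\Phi$.
\item[(ii)] If $\lambda_n\to0$, then $d(x_n,T_{n,N}x_n)\to0$ with the same rate $\tilde\Phi$.
\item[(iii)] In particular, if $\lambda_{n+1}\to0$ with rate $\alpha$, then $d(x_n,T_{n,N}x_n)\to0$
with rate
\[
\Phi(\eps)=\max\left\{\tilde\Phi\left(\frac\eps2\right),\alpha\left(\frac{\eps}{4MN}\right)\right\}.
\]
\end{enumerate}
\end{theorem}

Before turning to the proof, we record the resulting forms of the two corollaries in
\cite{LeuNic14}. The first is immediate, and the second is proved in Section \ref{sec-harmonic}.

\begin{corollary}
Let $\theta,\gamma,M$ be as above, and suppose that $\lambda_n\to0$ and that $C$ has diameter at most
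$M$. Then, for either iteration and every $u\in C$, both $d(x_n,x_{n+N})$ and $d(x_n,T_{n,N}x_n)$
tend to $0$ with rate $\tilde\Phi$.
\end{corollary}

\begin{corollary}\label{harmonic}
If $\lambda_n=\frac1{n+1}$ in Theorem \ref{main}, then both $d(x_n,x_{n+N})$ and
$d(x_n,T_{n,N}x_n)$ are at most $\eps$ as soon as
\[
n\ge\left(\left\lceil\frac{4MN}\eps\right\rceil+2\right)
\left\lceil\frac{4M}\eps\right\rceil^{1/(1-\delta)}.
\]
\end{corollary}

The rate given for these parameters in \cite[Corollary 3.3]{LeuNic14} is exponential in $1/\eps$.
That one gets polynomial rates by bypassing $\theta$ was noticed, for a single mapping, by Kohlenbach
\cite{Koh11}; bounds of the above shape appear in \cite[Section 5.1]{DumLeu26}.

Several ingredients of our proof are known. The one-step estimate \eqref{step} below combines the
inequalities of \cite[Lemma 4.2]{LeuNic14}, which descend from \cite{Wit92,Bau96}. The bound of a
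product by an exponential and the final choice of indices are as in \cite[Lemma 3.3]{Leu07}. Adding to
a sequence the tail of its summable errors is a standard device, used for instance for almost
supermartingales \cite{RobSie71}. For $N=1$ and decreasing parameters, the telescoping sum in
\eqref{telescope} is used in \cite[Corollary 2.3]{Leu07} in the opposite direction, to obtain
$\gamma$ from $\alpha$.

What we have not seen elsewhere is the use of the same tail both to remove the errors and to control
$T_{n,N}x_n$. Because of this, the proof needs neither the general lemma on recursive inequalities,
with its transfer of moduli, nor the second stage, in which $\eps$ is divided among $N+1$ terms and
two rates are combined.

\section{Proof of the main result}

We work under the assumptions of Theorem \ref{main}. Put $c=1-\delta\in(0,1]$ and, for $n\ge0$,
\[
v_n=2M\sum_{j>n}|\lambda_{j+N}-\lambda_j|,\qquad E_n=d(x_n,x_{n+N})+v_n.
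\]

\begin{lemma}\label{lemma}
For all $n\ge k\ge0$,
\begin{equation}\label{decay}
E_n\le v_k+2Me^{-c(\lambda_{k+1}+\cdots+\lambda_n)}.
\end{equation}
If $\lambda_n\to0$, then also $d(x_n,T_{n,N}x_n)\le E_n$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Let $S_n(t,x)$ denote $tu+(1-t)T_nx$ in case (a) and $T_n(tu+(1-t)x)$ in case (b). Thus
$x_n=S_n(\lambda_n,x_{n-1})$, $S_{n+N}=S_n$ and $S_n(0,x)=T_nx$. For any two points $x,y$ of the
orbit and $s,t\in[0,1]$,
\begin{equation}\label{step}
d(S_n(s,x),S_n(t,y))\le(1-cs)\,d(x,y)+2M|s-t|.
\end{equation}
This follows from the nonexpansiveness of $T_n$ and from \eqref{geometry}, applied to $u,T_nx,T_ny$
in case (a) and to $u,x,y$ in case (b). The mutual distances are at most $2M\le r$, because the orbit
stays within $M$ of $u$ and, in case (a), $d(u,T_nx)\le d(u,T_nu)+d(u,x)\le2M$, and likewise for $y$.

Apply \eqref{step} to $x_n=S_n(\lambda_n,x_{n-1})$ and $x_{n+N}=S_n(\lambda_{n+N},x_{n+N-1})$, and
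add $v_n$ to both sides. For $n>k$ we have $v_{n-1}\le v_k$, so
\[
E_n\le(1-c\lambda_n)(E_{n-1}-v_{n-1})+v_{n-1}\le(1-c\lambda_n)(E_{n-1}-v_k)+v_k.
\]
Hence $E_n-v_k\le(E_k-v_k)\prod_{j=k+1}^n(1-c\lambda_j)$. This gives \eqref{decay}, since
$E_k-v_k=d(x_k,x_{k+N})\le2M$ and $0\le1-c\lambda_j\le e^{-c\lambda_j}$.

Next, \eqref{step} with $x=y=x_{j-1}$, $s=\lambda_j$ and $t=0$ reads
$d(x_j,T_jx_{j-1})\le2M\lambda_j$. So $d(x_j,T_jz)\le d(x_{j-1},z)+2M\lambda_j$ for every $z\in C$.
Use this successively for $j=n+1,\ldots,n+N$, starting from $z=x_n$. If $\lambda_j\to0$, we get
\begin{equation}\label{telescope}
d(x_{n+N},T_{n,N}x_n)\le2M\sum_{j=n+1}^{n+N}\lambda_j=2M\sum_{j>n}(\lambda_j-\lambda_{j+N})\le v_n,
\end{equation}
as the series telescopes. By the triangle inequality, $d(x_n,T_{n,N}x_n)\le E_n$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Given $\eps>0$, let $k=\gamma(\eps/(4M))$ and $L=\max\{\lceil\ln(4M/\eps)\rceil,1\}$. If
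$n\ge\tilde\Phi(\eps)=\theta(\lceil1/c\rceil(k+L))$, then $c(\lambda_1+\cdots+\lambda_n)\ge k+L$.
Each $c\lambda_j$ is at most $1$, so $n>k$ and $c(\lambda_{k+1}+\cdots+\lambda_n)\ge L$. By
\eqref{decay},
\[
E_n\le v_k+2Me^{-L}\le\frac\eps2+\frac\eps2=\eps.
\]
This proves (i) by the definition of $E_n$, and (ii) by the last assertion of Lemma \ref{lemma}.
Finally, (iii) follows from (ii) because $\Phi(\eps)\ge\tilde\Phi(\eps/2)$. \hfill$\Box$

\subsection{Proof of Corollary \ref{harmonic}}\label{sec-harmonic}

Here $(\lambda_n)$ decreases to $0$, so $v_k=2M(\lambda_{k+1}+\cdots+\lambda_{k+N})\le2MN/(k+2)$.
Moreover, $\lambda_{k+1}+\cdots+\lambda_n\ge\ln\frac{n+2}{k+2}$ for $n\ge k$. By Lemma \ref{lemma},
both distances are at most
\[
\frac{2MN}{k+2}+2M\left(\frac{k+2}{n+2}\right)^{1-\delta}.
\]
For $k=\lceil4MN/\eps\rceil$ and $n$ as in the statement, we have $n\ge k$ and each term is at most
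$\eps/2$. \hfill$\Box$

\end{document}
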